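\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\KL}{D_{KL}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}

\title{Sharp limits of covariate information geometry: densities whose translates have a Gaussian KL-divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng and Tong restrict the Fisher-Rao metric to the directions in which a density $f$ on $\R^n$ is translated. They use the resulting {\it Covariate Fisher Information Matrix} to read off intrinsic dimension, and propose to capture asymmetry through higher derivatives of the KL-divergence. All these quantities come from one function, $K_f(t)=\KL(f\|f(\cdot-t))$. We ask how far $f$ can be from a Gaussian when $K_f(t)=|t|^2/2$ for every $t$, and find two sharp thresholds.

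The first is a {\it dimension threshold}. Non-Gaussian log-concave solutions exist in every dimension. For $n\le3$ all of them are centrally symmetric. For every $n\ge4$ we construct one that is real-analytic, strongly log-concave and symmetric about no point. The cause is a failure of spectral synthesis on surfaces of codimension two.

The second is a {\it moment threshold}. A density $g$ is a total variation limit of smooth solutions having all moments of order below two if and only if $K_g(t)\le|t|^2/2$ for all $t$. With finite variance this fails: a limit whose characteristic function has no zero must be a standard Gaussian, up to translation.

Thus the covariate KL geometry, even to infinite order, does not determine intrinsic dimension. When it is Gaussian, it certifies the symmetry of a log-concave density exactly up to dimension three.
\end{abstract}

\section{Introduction}

\subsection{From the Covariate Fisher Information Matrix to a Complete Covariate Geometry}

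Let $M$ be the set of smooth positive probability density functions (pdfs) on $\R^n$ that vanish at infinity. Cheng and Tong \cite{CT} split the tangent space at $f\in M$ as $S\oplus S^\perp$, where the {\it Covariate Subspace} $S$ is spanned by $\partial_1f,\dots,\partial_nf$. On $S$ the Fisher-Rao metric is given by the {\it Covariate Fisher Information Matrix} (cFIM)
\[
\G_f=\int \frac{\nabla f\,\nabla f^T}{f}\,dx .
\]
They identify $\G_f$ with a Hessian of the KL-divergence, and propose to test the Manifold Hypothesis from its spectrum. In their Sections 7.1 and 7.2 they outline the natural improvement. It consists of a covariate cubic tensor, meant to measure non-Gaussianity and asymmetry, followed by dual connections and tensors of every order.

We study the limit of this improvement for everything that is derived from the KL-divergence. A curve whose velocity stays in $S$ solves $\partial_\tau f=a(\tau)\cdot\nabla f$, so it consists of translates $f_t=f(\cdot-t)$. On these translates,
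\[
\KL(f_s\|f_t)=K_f(t-s),\qquad\text{where}\quad K_f(t)=\KL(f\|f_t).
\]
Hence no such construction, of whatever order, can know more than the function $K_f$. The basic test case is the one in which $K_f$ shows no departure at all from a Gaussian. Our findings are as follows.

(i) In dimensions one, two and three, a log-concave pdf with a Gaussian $K_f$ must be centrally symmetric (Theorem \ref{T:sym}).
(ii) In every higher dimension this is false (Theorem \ref{T:asym}).
(iii) If only moments of order below two are required, the total variation closure of the solutions is described by a single obvious inequality (Theorem \ref{T:flex}).
(iv) The order two cannot be reached (Theorem \ref{T:var}).

\subsection{Earlier Work on Divergences Between Translates}

\noindent(1) {\it Symmetry.} Nielsen \cite{N} wrote the symmetry of the KL-divergence on a location family as an integral condition on the density. Nielsen and Okamura \cite{NO} record that an even density makes all $f$-divergences between its translates symmetric. Theorems \ref{T:sym} and \ref{T:asym} settle the converse for log-concave densities with quadratic KL-divergence. We know of no earlier form of either theorem.

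\smallskip
\noindent(2) {\it Realization.} A divergence induces a metric and a pair of dual connections \cite{E}. L\^e \cite{L} showed that such third-order structures are realized by statistical models. Theorem \ref{T:flex} concerns translation-invariant divergences only. For these it prescribes the whole divergence, realizes it by a location family, and says exactly which densities can be approximated in the process. Its scheme, which removes a deficit in stages, is borrowed from Nash \cite{Na}.

\smallskip
\noindent(3) {\it Second-order obstructions.} Fisher information can be raised by an arbitrarily small change of the distribution \cite{D}. Also, near a data manifold the score points in the normal directions \cite{St}. These facts already call for care in reading the spectrum of $\G_f$, but they leave open what the full divergence can detect.

\smallskip
\noindent(4) {\it Harmonic analysis.} The proof of Theorem \ref{T:sym} uses the Beurling-Pollard method \cite{P}. The proof of Theorem \ref{T:asym} starts from Schwartz's observation \cite{Sc} that a transversal derivative of a curved surface measure can have a bounded Fourier transform. The additional difficulty here is nonlinear: the surface must lie in the zero set of the characteristic function of the very density that it is used to build.

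\subsection{The Covariate Divergence}

We write $V=-\log f$, $\tilde f(x)=f(-x)$ and $\hat u(\xi)=\int u(x)e^{i\xi\cdot x}dx$. The standard Gaussian pdf is $\gamma$. Balls $B(z,R)$ are closed, and $B_R=B(0,R)$. Positive constants $c,C$ may change from line to line.

\begin{definition}{\bf (Covariate Divergence)}
The covariate divergence of a pdf $f$ is
\[
K_f(t)=\KL(f\|f_t)=\int\Phi(f,f_t)\,dx,\qquad \Phi(a,b)=a\log\frac ab-a+b .
\]
We call $f\in M$ regular if $\G_f$ is finite, $K_f$ is finite and continuous, and $K_f(t)=\frac12t^T\G_ft+o(|t|^2)$ as $t\to0$.
\end{definition}

The function $\Phi$ is nonnegative, lower semicontinuous, convex and homogeneous of degree one. So $K_f(t)$ is convex in $f$, and lower semicontinuous under $L^1$ convergence by Fatou's lemma. It does not change when $f$ is translated.

\begin{lemma}\label{L:reg}{\bf (Regular Densities)}
\begin{enumerate}
\item[(a)] If $f=e^{-V}$ is a pdf with $V$ smooth and $\nabla^2V$ bounded, then $f$ is regular, $\G_f=E_f[\nabla^2V(X)]$, and
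\begin{equation}\label{taylor}
K_f(t)=\int_0^1(1-s)\,t^TE_f[\nabla^2V(X-st)]\,t\,ds .
\end{equation}
\item[(b)] A finite mixture of regular pdfs is regular.
\end{enumerate}
\end{lemma}

If the third derivatives of $V$ are also bounded, integration by parts gives $E_f[(\nabla\log f)^{\otimes3}]=2\nabla^3K_f(0)$. In that case $K_f$ determines the covariate cubic tensor whether one defines it through the divergence or through the score.

\section{Densities with a Gaussian Covariate Geometry}

\begin{definition}{\bf (KL-Gaussian Density)}
A pdf $f$ is KL-Gaussian if there is a positive definite matrix $A$ such that $K_f(t)=\frac12t^TAt$ for all $t\in\R^n$.
\end{definition}

Replacing $X$ by $A^{1/2}X$ reduces matters to $A=I$. The divergence then induces the Euclidean metric and two flat connections, and its derivatives of order three and higher vanish. Products of KL-Gaussian pdfs are KL-Gaussian.

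\begin{example}\label{Ex}{\bf (One Geometry, Every Intrinsic Dimension)}
\normalfont
For $\sigma>0$ and $y\in\R$ let
\[
\ell_\sigma(y)=\frac{e^{-y^2/2\sigma^2}}{\sum_{k\in\mathbb Z}e^{-(y+k)^2/2\sigma^2}}
=\Big(\sum_{k\in\mathbb Z}e^{-(2ky+k^2)/2\sigma^2}\Big)^{-1}.
\]
This is a discrete Gaussian with a uniform dither, familiar from lattice coding \cite{CDL}. Since $\sum_k\ell_\sigma(y+k)=1$, it is an even pdf under which $Y$ is uniform modulo $1$. By the first formula, $-\log\ell_\sigma$ is $y^2/2\sigma^2$ plus a smooth $1$-periodic function. The mean of that function at $Y-t$ does not depend on $t$, so $K_{\ell_\sigma}(t)=t^2/2\sigma^2$. By the second formula, $\ell_\sigma$ is log-concave and tends to $1$ on $(-\frac12,\frac12)$ as $\sigma\to0$.

Now take the product of $d$ copies of $\ell_\sigma$ and $n-d$ copies of $\mathcal N(0,\sigma^2)$. As $\sigma\to0$ it converges weakly to the uniform law on a $d$-dimensional cube. Yet $\G_f=\sigma^{-2}I$ and $K_f(t)=|t|^2/2\sigma^2$ for every $d\in\{0,\dots,n\}$.
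\end{example}

The example works because the frequencies of the periodic term are zeros of $\hat\ell_\sigma$. The next lemma shows that, with finite variance, every solution has this form.

\begin{lemma}\label{L:conv}{\bf (The Convolution Equation)}
Let $f$ be a continuous, positive and bounded pdf with mean zero, finite variance and $K_f(t)=|t|^2/2$. Then $\KL(f\|\gamma)$ is finite, and $w=\log(\gamma/f)+\KL(f\|\gamma)$ satisfies
\begin{equation}\label{conv}
\int f(x)|w(x+t)|\,dx\le C(1+|t|^2),\qquad \int f(x)w(x+t)\,dx=0\qquad(t\in\R^n).
\end{equation}
\end{lemma}

For a light-tailed $f$ with characteristic function $F=\hat f$, equation \eqref{conv} reads $\overline F\hat w=0$.

\section{The Dimension Threshold for Symmetry}

\subsection{Rigidity up to Dimension Three}

In the setting of Lemma \ref{L:conv} we have $\KL(f\|\tilde f)=\int f(x)w(-x)dx$. Symmetry would therefore follow from the conjugate equation $F\hat w=0$. The two equations are equivalent if $\hat w$ is a measure, but in general $\hat w$ is only a distribution. The next two lemmas pass from one equation to the other.

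\begin{lemma}\label{L:zero}{\bf (The Exceptional Set Has Codimension Two)}
Let $F:\R^n\to\mathbb C$ be real-analytic and not identically zero. There is a set $\Sigma$, a countable union of compact subsets of smooth submanifolds of codimension two, such that every point outside $\Sigma$ has a neighborhood on which $F$ is a smooth multiple of $\overline F$. For $n=1$ the set $\Sigma$ is empty.
\end{lemma}

\begin{lemma}\label{L:conj}{\bf (Conjugation Lemma)}
Let $n\le3$, let $F$ be as in Lemma \ref{L:zero}, and let $u\in L^\infty(\R^n)$. If $\overline F\hat u=0$, then $F\hat u=0$.
\end{lemma}

\begin{theorem}\label{T:sym}{\bf (Symmetry Theorem)}
For $n\le3$, every log-concave KL-Gaussian pdf on $\R^n$ is symmetric about its mean.
\end{theorem}

No smoothness is assumed. The dimension enters at one place only, through a factor $\eps^{2-n/2}$ that has to tend to zero with $\eps$.

\subsection{Invisible Asymmetry from Dimension Four}

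\begin{theorem}\label{T:asym}{\bf (Asymmetry Theorem)}
For every $n\ge4$ and $\delta\in(0,1)$ there is a real-analytic $f=e^{-V}\in M$ such that
\[
(1-\delta)I\preceq\nabla^2V\preceq(1+\delta)I,\qquad \G_f=I,\qquad K_f(t)=\tfrac12|t|^2\quad(t\in\R^n),
\]
and $f$ is not symmetric about any point. If $n$ is large enough in terms of $\delta$, then $f$ can be taken at total variation distance at least $1-\delta$ from each of its reflections $f(m-\cdot)$, $m\in\R^n$.
\end{theorem}

The mechanism is as follows. A complex function $F$ on $\R^4$ typically vanishes on a two-dimensional surface. At each point of the surface there is a complex transversal direction in which the derivative of $F$ is zero while that of $\overline F$ is not. Differentiating a surface measure in this direction gives a distribution that is annihilated by only one of $F$ and $\overline F$. The derivative makes the Fourier transform grow by one power of $|x|$. A surface shaped like the complex parabola $\{(z^2,z):z\in\mathbb C\}$ supplies exactly one power of decay, so the transform stays bounded. We use this decay in the following uniform form, a standard stationary phase bound (compare \cite{ABZ}).

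\begin{lemma}\label{L:osc}{\bf (Uniform Decay)}
Let $\Omega\subset\R^2$ be an open disc and $a\in C^3_c(\Omega)$. Let $\varphi\in C^4(\Omega)$ be real with $|\nabla\varphi(z)-\nabla\varphi(z')|\ge c|z-z'|$ on $\Omega$. Then
\[
\Big|\int a\,e^{i\tau\varphi}dz\Big|\le C/\tau\qquad(\tau\ge1),
\]
where $C$ depends only on $c$, $\|a\|_{C^3}$ and bounds for the derivatives of $\varphi$ of orders two to four.
\end{lemma}

A fixed point argument then makes the surface and the density consistent with each other.

\section{The Moment Threshold and the Manifold Hypothesis}

\subsection{Flexibility Below the Second Moment}

We now drop log-concavity. The argument allows a general target at no extra cost. Fix a continuous function $K$ on $\R^n$ and a symmetric matrix $A$ such that
\begin{equation}\label{target}
K(t)\ge c_0|t|^2\ \text{ for all $t$ and some $c_0>0$},\qquad K(t)=\tfrac12t^TAt+o(|t|^2)\ \text{ as }t\to0 .
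\end{equation}

\begin{definition}{\bf (Short Density)}
A pdf $f$ is short if it is regular, $f(x)\le Ce^{-c|x|^2}$ for some $c,C>0$, and $K_f\le\theta K$ for some $\theta\in(0,1)$.
\end{definition}

\begin{lemma}\label{L:step}{\bf (Removing the Deficit)}
Let $f$ be short, and let $\eps\in(0,1)$, $R\ge1$, $p\in(0,2)$ and $m\in\mathbb N$. There is a short pdf $f'\ge(1-\eps)f$ such that $K_{f'}>K-\eps$ on $B_R$, $\Tr\G_{f'}>\Tr A-\eps$, and
\[
\|f'-f\|_\infty+\|f'-f\|_{C^m(B_R)}+\int(1+|x|)^p|f'-f|\,dx<\eps .
\]
\end{lemma}

\begin{theorem}\label{T:flex}{\bf (Exact Closure Theorem)}
Let $K$ satisfy \eqref{target}. For a pdf $g$ on $\R^n$, $n\ge1$, the following are equivalent.
\begin{enumerate}
\item[(a)] $K_g(t)\le K(t)$ for all $t$.
\item[(b)] $g$ is an $L^1$ limit of pdfs $f\in M$ that satisfy $K_f=K$, $\G_f=A$ and $E_f|X|^p<\infty$ for every $p\in(0,2)$.
\end{enumerate}
\end{theorem}

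By convexity, $g=\mu*\mathcal N(0,\sigma^2I)$ satisfies $K_g(t)\le|t|^2/2\sigma^2$ for every probability measure $\mu$. This gives the following consequence.

\begin{corollary}\label{C:MH}
Let $\mu$ be any probability measure on $\R^n$, let $\sigma>0$, and let $A\succeq\sigma^{-2}I$. Arbitrarily close to $\mu*\mathcal N(0,\sigma^2I)$ in total variation there is a KL-Gaussian $f\in M$ with $\G_f=A$.
\end{corollary}

Here $\mu$ may live on a manifold of any dimension and shape, while the spectral gap of $A$ may be put at any index or be absent. So the spectral gap rule of \cite[Section 6.3]{CT} does not identify intrinsic dimension on $M$ without further assumptions. No correction computed from $K_f$ can change this, because $K_f$ does not depend on $\mu$.

\subsection{Rigidity at the Second Moment}

\begin{theorem}\label{T:var}{\bf (Finite Variance Obstruction)}
Let $f\in M$ have mean $m$, finite variance and $K_f(t)=|t|^2/2$. If $\hat f$ has no zero in $B_R$, then
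\[
\KL\big(f\,\|\,\mathcal N(m,I)\big)\le C_n/R^2,
\]
where $C_n$ depends only on $n$. Consequently, an $L^1$ limit of finite-variance pdfs in $M$ with $K_f(t)=|t|^2/2$ is either a translate of $\gamma$ or has a characteristic function with a real zero.
\end{theorem}

For example, $\mathcal N(0,2I)$ is a limit of solutions with all moments of order below two, but not of solutions with finite variance. The range of $p$ in Theorem \ref{T:flex} is therefore optimal in every dimension.

\section{Conclusions and future research}

We have found three limits on what the covariate geometry of \cite{CT} can deliver through the KL-divergence.
\begin{enumerate}
\item It determines neither Gaussianity nor intrinsic dimension, even for log-concave pdfs (Example \ref{Ex}).
\item When it is Gaussian, it forces a log-concave pdf to be symmetric if and only if $n\le3$.
\item Below the second moment, its only consequence that survives total variation limits is the inequality $K_g\le K$. At the second moment a further obstruction appears.
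\end{enumerate}

\subsection{Future Direction 1: The Size of the Asymmetry}
Our four-dimensional example is close to a Gaussian, and we obtain large asymmetry only by taking products. We do not know how asymmetric a log-concave KL-Gaussian pdf on $\R^4$ can be. Nor do we know which convex bodies can replace the cube in Example \ref{Ex}.

\subsection{Future Direction 2: Beyond the KL-Divergence}
Two known results show that other covariate quantities carry more information. If $\int f^\alpha f_t^{1-\alpha}dx$ is a Gaussian function of $t$ for one $\alpha\in(0,1)$, then $f$ is Gaussian by Cram\'er's decomposition theorem \cite{Cr}. Also, the full law of the score determines a positive log-concave pdf up to translation \cite{CK}. A complete covariate geometry might therefore be built on these R\'enyi divergences, or on higher moments of the score.

\section{Appendix 1: Proofs of Lemmas and Theorems}

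\pf{Lemma \ref{L:reg}}
\begin{enumerate}
\item {\bf Part (a).} If $\|\nabla^2V\|\le L$, then
\[
f(x+y)\ge f(x)\exp\big(-y\cdot\nabla V(x)-L|y|^2/2\big).
\]
Integrating in $y$ gives $fe^{|\nabla V|^2/2L}\le C$. So $\nabla f$ is bounded, and the integrable function $f$ vanishes at infinity. Integrating in $x$ shows that $\nabla V(X)$ has all exponential moments. Hence $\nabla f$ and $\nabla^2f$ are integrable, and their integrals are zero. This says that $E_f\nabla V=0$ and $\G_f=E_f\nabla^2V$. Taylor's formula applied to $K_f(t)=E_f[V(X-t)-V(X)]$ gives \eqref{taylor}. Regularity follows by dominated convergence.

\item {\bf Part (b).} Let $f=\sum_j\pi_jq_j$. Then $0\le\Phi(f,f_t)\le\sum_j\pi_j\Phi(q_j,(q_j)_t)$. Both sides are pointwise continuous in $t$, and the integral of the right side is continuous. By the generalized dominated convergence theorem, $K_f$ is continuous.

Next let $t_k\to0$ with $t_k/|t_k|\to v$. For any smooth positive $q$ we have $|t_k|^{-2}\Phi(q,q_{t_k})\to(\partial_vq)^2/2q$ pointwise. For $q=q_j$ the integrals converge to the integral of the limit, by regularity. The same theorem gives $|t_k|^{-2}K_f(t_k)\to\frac12v^T\G_fv<\infty$. \qed
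\end{enumerate}

\pf{Lemma \ref{L:conv}}
The function $V$ is bounded below, and $E_fV\le-E_f\log\gamma<\infty$. So $\KL(f\|\gamma)$ is finite. The hypotheses give
\[
E_fV(X+t)=E_fV(X)+\tfrac12|t|^2,\qquad E_f\log\gamma(X+t)=E_f\log\gamma(X)-\tfrac12|t|^2 .
\]
Since $V$ and $-\log\gamma$ are bounded below, these identities imply the bound in \eqref{conv}. Their sum is the equation in \eqref{conv}. \qed

\pf{Lemma \ref{L:zero}}
\begin{enumerate}
\item {\bf Zero sets lie in hypersurfaces.} Let $H\not\equiv0$ be a complex real-analytic function on a connected open set. Every zero of $H$ has finite order. So at that zero some partial derivative $\rho$ of $\operatorname{Re}H$ or $\operatorname{Im}H$, possibly of order zero, satisfies $\rho=0$ and $\nabla\rho\ne0$. The countably many analytic hypersurfaces $\{\rho=0,\ \nabla\rho\neq0\}$ thus cover the zeros of $H$.

\item {\bf Factorization.} By Step 1, the zeros of $F$ are covered by countably many sets of the form $\{y_n=0\}$ in analytic charts $y=(y',y_n)\in(-1,1)^n$. In such a chart let $k\ge0$ be least with $\partial_n^kF(\cdot,0)\not\equiv0$. Then $F=y_n^kH$, where $H$ is smooth and $H(\cdot,0)$ is analytic and not identically zero.

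By Step 1 again, the zeros of $H(\cdot,0)$ lie in countably many hypersurfaces of $\{y_n=0\}$; for $n=1$ there are none. Let $\Sigma$ be the union of these hypersurfaces over all the charts. Each of them is a countable union of compact sets. Near any other point of $\{y_n=0\}$ we have $F=(H/\overline H)\overline F$. Near a point where $F\ne0$ the claim is trivial. \qed
\end{enumerate}

\pf{Lemma \ref{L:conj}}
\begin{enumerate}
\item {\bf Localization.} Suppose that $W=F\hat u\ne0$. By Lemma \ref{L:zero}, $\supp W\subset\Sigma$, which is already a contradiction if $n=1$. By Baire's theorem in the closed set $\supp W$, there are an open set $O$ and a compact subset $\Sigma_0$ of a submanifold of codimension two with $\emptyset\ne O\cap\supp W\subset\Sigma_0$.

Choose $\chi\in C_c^\infty(O)$ with $\chi W\ne0$. Define the Schwartz function $k$ by $\hat k=\chi F$, and put $v=k*u$. Then $v\neq0$ and $\supp\hat v\subset\Sigma_0$. Moreover $\hat k$ vanishes on $\supp\hat u$, because $\overline F\hat u=0$ forces $\supp\hat u\subset\{F=0\}$.

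\item {\bf An $L^2$ bound.} Let $\beta$ be a Schwartz function with $\beta(0)=1$ and $\supp\hat\beta\subset B_1$. Put $\beta_\eps(x)=\beta(\eps x)$. Then
\[
\beta_\eps(x)v(x)=\big(k*(\beta_\eps u)\big)(x)+\int k(y)\big[\beta_\eps(x)-\beta_\eps(x-y)\big]u(x-y)\,dy .
\]
The Fourier transform of $\beta_\eps u$ is supported within distance $\eps$ of $\supp\hat u$, where $|\hat k|\le C\eps$. By Plancherel's theorem, the first term has $L^2$ norm at most $C\eps\|\beta_\eps u\|_2\le C\eps^{1-n/2}$. By Minkowski's inequality, the second has $L^2$ norm at most
\[
\|u\|_\infty\|\nabla\beta_\eps\|_2\int|y||k(y)|\,dy\le C\eps^{1-n/2}.
\]

\item {\bf Conclusion.} The Fourier transform of $\beta_\eps v$ is supported within distance $\eps$ of $\Sigma_0$, on a set of volume $O(\eps^2)$. By the Cauchy-Schwarz inequality,
\[
\|\beta_\eps v\|_\infty\le C\|\widehat{\beta_\eps v}\|_1\le C\eps\|\beta_\eps v\|_2\le C\eps^{2-n/2}.
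\]
For $n\le3$, letting $\eps\to0$ gives $v=0$, a contradiction. \qed
\end{enumerate}

\pf{Theorem \ref{T:sym}}
\begin{enumerate}
\item {\bf Reduction.} After an affine map, $f$ has mean zero and $K_f(t)=|t|^2/2$. Since $K_f$ is finite, the convex set $\{f>0\}$ is contained in each of its translates up to a null set. It is therefore $\R^n$, and $V$ is finite, convex and continuous. Like every log-concave pdf, $f$ satisfies $f\le Ce^{-c|x|}$. So $F=\hat f$ is real-analytic with bounded derivatives.

Let $w$ be given by Lemma \ref{L:conv}. By Jensen's inequality, $V(t)\le E_fV(X+t)=E_fV+|t|^2/2$. Hence $|w(x)|\le C(1+|x|^2)$. Equation \eqref{conv} says that $w*\tilde f=0$, so $\overline F\hat w=0$. As $F(0)=1$, the distribution $\hat w$ vanishes near the origin.

\item {\bf Convexity gives boundedness.} The distribution $\nu=\Delta V=\Delta w+n$ is a nonnegative tempered measure. Let $\psi\in C_c^\infty$ be a pdf. Then $\psi*f$ is a positive Schwartz function, and by \eqref{conv}, for every $z\in\R^n$,
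\[
\int(\psi*f)(x-z)\,\nu(dx)=n+\int(\Delta\psi*f)(x-z)\,w(x)\,dx=n .
\]
Thus $\sup_z\nu(B(z,1))<\infty$. It follows that $k*\Delta w$ is bounded for every Schwartz function $k$.

\item {\bf Conjugation.} Let $\chi\in C_c^\infty(\R^n\setminus\{0\})$ and $\hat k=-\chi/|\xi|^2$. The bounded function $u=k*\Delta w$ has $\hat u=\chi\hat w$, so $\overline F\hat u=0$. Lemma \ref{L:conj} gives $\chi F\hat w=0$. Since $\chi$ is arbitrary and $\hat w$ vanishes near $0$, we get $F\hat w=0$. So the continuous function $w*f$ is identically zero.

\item {\bf Symmetry.} Since $\gamma$ is even,
\[
\KL(f\|\tilde f)=\int f(x)\big[w(-x)-w(x)\big]dx=(w*f)(0)-(w*\tilde f)(0)=0 .
\]
Hence $f=\tilde f$. \qed
\end{enumerate}

\pf{Lemma \ref{L:osc}}
Put $p=\sqrt\tau\,\nabla\varphi(z)$ and $\mathcal D=\tau^{-1/2}\nabla_z$. The operator $\mathcal L=(1+|p|^2)^{-1}(1-ip\cdot\mathcal D)$ satisfies $\mathcal Le^{i\tau\varphi}=e^{i\tau\varphi}$. Its coefficients, and all their derivatives with respect to $p$, are $O((1+|p|)^{-1})$. Also $\mathcal D^jp=\tau^{(1-j)/2}\nabla^{j+1}\varphi$ is bounded for $j=1,2,3$. Three integrations by parts therefore bound the integral by $C\int_\Omega(1+|p|)^{-3}dz$. The map $z\mapsto p$ is injective, with Jacobian at least $c^2\tau$ in absolute value. So the last integral is at most $C/\tau$. \qed

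\pf{Theorem \ref{T:asym}}
Until Step 7 we take $n=4$. We write $x=(x_1,x')$ with $x'=(x_2,x_3,x_4)$, and likewise $u=(u_1,u')$. The parameters $\eta$, $r$ and $N$ are chosen in that order.
\begin{enumerate}
\item {\bf A model for the characteristic function.} Let $v_0',\dots,v_8'\in\R^3$ be the nine points
\[
v_0'=0,\qquad(0,\pm1,0),\qquad(0,0,\pm1),\qquad(ab,a,b)\quad(a,b\in\{-1,1\}).
\]
Let $\mathcal V$ be the complex span of the functions $E_j(u)=e^{u'\cdot v_j'}$. It contains
\begin{align*}
J_1&=1+\cosh u_3-\cosh u_4,\\
J_2&=\tfrac14\sum_{a,b}ab\,e^{abu_2+au_3+bu_4}=\sinh u_2\cosh u_3\cosh u_4+\cosh u_2\sinh u_3\sinh u_4 .
\end{align*}
Put $\kappa=e\sinh1\cosh1\in(4,5)$. At each of the nine points, $J_2=\kappa u_2$ and $J_1\ge2-\cosh1>0$. Define the nodes $v_j=(-\log J_1(v_j'),v_j')\in\R^4$, so that $v_0=0$. Then
\[
\Psi_*(u)=e^{-u_1}-iu_2-P_*(u),\qquad P_*=J_1-iJ_2/\kappa\in\mathcal V,
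\]
vanishes at every node. The numbers $\partial_1\Psi_*(0)=-1$ and $\partial_2\Psi_*(0)=-i(1-1/\kappa)$ are linearly independent over $\R$. So near $0$ the zero set of $\Psi_*$ is a graph $(u_1,u_2)=\phi_*(z)$ over $z=(u_3,u_4)$. Taylor expansion gives
\[
\phi_*(z)=\Big(\frac{u_4^2-u_3^2}2,\ \frac{u_3u_4}{\kappa-1}\Big)+O(|z|^3).
\]
For a unit vector $\theta\in\R^2$, both singular values of $H_\theta=\nabla^2(\theta\cdot\phi_*)(0)$ equal $(\theta_1^2+\theta_2^2/(\kappa-1)^2)^{1/2}$, which is at least $\frac14$.

\item {\bf Perturbed models.} Fix a closed ball $Q\subset\R^4$ with all nodes in its interior. The matrix $(e^{v_j'\cdot v_k'})$ is positive definite, because the $v_j'$ are distinct. So for each complex function $h\in C^4(Q)$ there is a unique $\Pi h\in\mathcal V$ that agrees with $h$ at the nodes, and $\Pi$ is bounded and linear. Put
\[
\Psi_h=\Psi_*+h-\Pi h,\qquad\mathcal B=\{h:\|h\|_{C^4(Q)}\le\eta\}.
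\]
Each $\Psi_h$ vanishes at all nodes. By the implicit function theorem, with $h$ as a parameter, we can fix $\eta>0$ and a disc $\Omega$ centered at $0$ such that every $h\in\mathcal B$ has a map $\phi_h:\Omega\to\R^2$ with the following properties.
\begin{enumerate}
\item[(a)] $\phi_h(0)=0$, and $u_h(z)=(\phi_h(z),z)\in Q$ satisfies $\Psi_h(u_h(z))=0$.
\item[(b)] $\partial_1\Psi_h$ and $\partial_2\Psi_h$ are linearly independent over $\R$ at $u_h(z)$.
\item[(c)] With $\lambda_h=(\partial_2\Psi_h/\partial_1\Psi_h)\circ u_h$, the norms $\|\phi_h\|_{C^4}$ and $\|\lambda_h\|_{C^3}$ are bounded uniformly in $h$. Both $\phi_h$ and $\lambda_h$ depend continuously on $h$ in the supremum norm.
\item[(d)] $\|\nabla^2(\theta\cdot\phi_h)-H_\theta\|\le\frac18$ on $\Omega$ for every unit vector $\theta$.
\end{enumerate}

\item {\bf A bounded function with frequencies on the zero surface.} Let $a_r$ be a smooth pdf supported in $\{|z|\le r\}\subset\Omega$. Define
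\[
s_h(x)=\int a_r(z)\,\big(x_2-\lambda_h(z)x_1\big)\,e^{ix\cdot u_h(z)}\,dz .
\]
We claim that $|s_h|\le C_r$ on $\R^4$, uniformly in $h\in\mathcal B$. Write $(x_1,x_2)=\tau\theta$ with $\tau\ge0$ and $|\theta|=1$. For $\tau\le1$ the claim is clear. For $\tau\ge1$ the phase is $\tau\varphi$, where $\varphi(z)=\theta\cdot\phi_h(z)+z\cdot(x_3,x_4)/\tau$. By (d), $|\nabla\varphi(z)-\nabla\varphi(z')|\ge|z-z'|/8$. Lemma \ref{L:osc}, with amplitudes $a_r$ and $\lambda_ha_r$, proves the claim.

For a continuous function $b$ of polynomial growth on $\R^4$, put
\[
\mathcal P[b](u)=e^{|u'|^2/2}\int_{\R^3}\gamma(x')\,\overline{b(0,x')}\,e^{iu'\cdot x'}dx' .
\]
Gaussian integration gives $\mathcal P[x_2]=iu_2$ and $\mathcal P[e^{|v_j'|^2/2}e^{iv_j\cdot x}]=E_j$. By (a) and (c), $|s_h(0,x')-x_2|\le Cr|x'|^2$, with $C$ independent of $r$ and $h$. So we can fix $r$ such that
\begin{equation}\label{small}
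\|\mathcal P[s_h]-iu_2\|_{C^5(Q)}\le\eta/2\qquad(h\in\mathcal B).
\end{equation}
Write $P_*+\Pi h=\sum_jc_j(h)E_j$ and set
\[
b_h(x)=s_h(x)+\sum_j\overline{c_j(h)}\,e^{|v_j'|^2/2}e^{iv_j\cdot x}.
\]
Then $\mathcal P[b_h]=\mathcal P[s_h]+P_*+\Pi h$. The functions $b_h$ are uniformly bounded and have their frequencies in $Q$. So they are real-analytic, and by Bernstein's inequality their derivatives of each order are uniformly bounded.

\item {\bf The candidate density.} Let $A_N=\operatorname{diag}(N,1,1,1)$, let $\gamma_N$ be the pdf of $\mathcal N(0,A_N^{-1})$, and put $\eps=e^{-N/2}$ and $\xi_N=(N,0,0,0)$. Define
\[
w_h=2\eps\operatorname{Re}\big(e^{iNx_1}b_h\big),\qquad p_h=\gamma_Ne^{-w_h},\qquad
\Theta_h(u)=\eps^{-1}e^{|u'|^2/2}\,\hat p_h(\xi_N+u).
\]
The estimates that follow hold in $C^5(Q)$, uniformly in $h\in\mathcal B$, as $N\to\infty$. Since $|e^{-w_h}-1+w_h|\le C\eps^2$ pointwise,
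\[
\Theta_h(u)=e^{-u_1-u_1^2/2N}-e^{|u'|^2/2}\Big[\widehat{\gamma_N\overline{b_h}}(u)+\widehat{\gamma_Nb_h}(2\xi_N+u)\Big]+O(\eps).
\]
The second term in the bracket is a superposition, with bounded total weight, of values of $\hat\gamma_N$ and its first derivatives at points $2\xi_N+O(1)$. It is therefore $O(e^{-2N})$. In the first term, replacing $b_h(x)e^{-iu_1x_1}$ by $b_h(0,x')$ costs $O(N^{-1/2})$. Indeed, $b_h$ and $\nabla b_h$ are bounded, and $x_1$ has variance $1/N$. Hence
\[
\Theta_h=e^{-u_1}-\mathcal P[b_h]+o(1)=\Psi_*-\Pi h+\big(iu_2-\mathcal P[s_h]\big)+o(1).
\]

\item {\bf The fixed point.} Let $\mathcal T(h)=\Theta_h-\Psi_*+\Pi h$. By Step 4 and \eqref{small}, for all large $N$ we have $\|\mathcal T(h)\|_{C^5(Q)}\le\eta$ on $\mathcal B$. So $\mathcal T$ maps the closed convex set $\mathcal B\subset C^4(Q)$ into a relatively compact subset of itself. If $h_k\to h$ in $\mathcal B$, then $b_{h_k}\to b_h$ pointwise and boundedly, by (c). Thus $\mathcal T$ is continuous by dominated convergence. Schauder's theorem gives $h\in\mathcal B$ with $\mathcal T(h)=h$, that is,
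\[
\Theta_h=\Psi_h\quad\text{on }Q .
\]
Fix this $h$, and put $f=p_h/\int p_h$ and $F=\hat f$. On $Q$, the function $F(\xi_N+u)$ is a smooth positive multiple of $\Psi_h(u)$.

\item {\bf The divergence is Gaussian.} At $\xi=\xi_N+v_j$ we have $F(\xi)=0$, so $\int f(x)e^{i\xi\cdot(x-t)}dx=0$ for all $t$. At $\xi=\xi_N+u_h(z)$, with $\lambda=\lambda_h(z)$, we have $F(\xi)=0$ and $\partial_2F(\xi)=\lambda\partial_1F(\xi)$. Therefore
\begin{multline*}
\int f(x)\big[(x_2-t_2)-\lambda(x_1-t_1)\big]e^{i\xi\cdot(x-t)}dx\\
=e^{-i\xi\cdot t}\big[-i(\partial_2F-\lambda\partial_1F)(\xi)-(t_2-\lambda t_1)F(\xi)\big]=0 .
\end{multline*}
Summing over $j$, integrating over $z$ and taking real parts gives $E_fw_h(X-t)=0$ for all $t$. Since $V=\frac12x^TA_Nx+w_h+\text{const}$,
\[
K_f(t)=\tfrac12t^TA_Nt-t^TA_NE_fX .
\]
As $K_f\ge0$, the mean $E_fX$ is zero. The pdf of $A_N^{1/2}X$ thus has covariate divergence $|t|^2/2$. The Hessian of its potential is $I+O(N^2e^{-N/2})$ uniformly on $\R^4$, which gives the required bounds for large $N$. By Lemma \ref{L:reg}, this pdf lies in $M$ and its cFIM is $I$.

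\item {\bf Asymmetry, and higher dimensions.} If $f$ were symmetric about a point $m$, then $e^{-im\cdot\xi}F(\xi)$ would be real. At the zero $\xi_N$ of $F$, the numbers $\partial_1F$ and $\partial_2F$ would then be linearly dependent over $\R$. This contradicts (b) at $z=0$. Asymmetry is preserved by the linear map $A_N^{1/2}$, so the case $n=4$ is proved.

Now let $f$ denote the rescaled example. The affinity $\int\sqrt{f(x)f(m-x)}\,dx$ is continuous in $m$, is less than $1$, and vanishes at infinity. So its supremum $\alpha$ is less than $1$. For general $n$, take the product of $\lfloor n/4\rfloor$ copies of $f$ with standard Gaussian factors. Its affinity with each of its reflections is at most $\alpha^{\lfloor n/4\rfloor}$. Total variation distance is at least one minus the affinity, which proves the remaining claims. \qed
\end{enumerate}

\pf{Lemma \ref{L:step}}
\begin{enumerate}
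\item {\bf A smooth version of the deficit.} The function $\rho=K-K_f$ is continuous and satisfies $\rho\ge(1-\theta)K$. Near $0$ it is $\frac12t^TA_0t+o(|t|^2)$, where $A_0=A-\G_f\succ0$. Let $\eta\in(0,\frac16)$ and $c_1=(1-\theta)c_0/2$. With a partition of unity, glue three functions: $(1-2\eta)\frac12t^TA_0t$ near $0$, a smooth uniform approximation of $(1-2\eta)\rho$ on an annulus, and $c_1|t|^2$ far outside $B_R$. This gives a smooth $U$, with bounded derivatives of each order $\ge2$, such that
\[
c_1|t|^2\le U\le(1-\eta)\rho\ \text{ on }\R^n,\qquad U\ge(1-3\eta)\rho\ \text{ on }B_R .
\]
Fix $\eta$ so small that $U>\rho-\eps/2$ on $B_R$ and $\Delta U(0)>\Tr A_0-\eps/2$.

\item {\bf A spike.} For large $N$ let $q(x)=Z^{-1}e^{-NU(-x)}$ be normalized to a pdf, and let $-Y$ have pdf $q$. Since $U$ is comparable to $|x|^2$, we have $Z\le1$ and $q\le CN^{n/2}e^{-c_1N|x|^2}$. In particular $E|Y|\to0$. Lemma \ref{L:reg}(a), compared with Taylor's formula for $U$ at $0$, gives
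\begin{equation}\label{spike}
\big|N^{-1}K_q(t)-U(t)\big|\le C|t|^2E|Y|\quad(t\in\R^n),\qquad N^{-1}\Tr\G_q\to\Delta U(0).
\end{equation}

\item {\bf Placing copies of the spike.} Take $L=\lceil\sqrt N\rceil^n$ points $z_j$ of the grid $\ell\mathbb Z^n$ with $\ell\sqrt N\le|z_j|\le C\ell\sqrt N$. Put
\[
a_j=\frac{q(\cdot-z_j)}{NL},\qquad f'=\Big(1-\frac1N\Big)f+\sum_ja_j,\qquad b_j=f'-a_j .
\]
Let $H=1+\max_{B_{R+1}}U$. By the Gaussian bounds on $f$ and $q$, we can fix $\ell>2$ so large that, for all large $N$,
\begin{equation}\label{sep}
a_j\ge e^{-HN}\quad\text{and}\quad b_j\le e^{-(H+1)N}\qquad\text{on }B(z_j,R+1).
\end{equation}
We have $\sum_ja_j\le C/N$ and $\int(1+|x|)^p\sum_ja_j\le CN^{p/2-1}$. On each fixed ball, $\sum_ja_j$ tends to zero with all its derivatives. So $f'$ is as close to $f$ as required when $N$ is large.

The pdf $f'$ has Gaussian tails and is regular by Lemma \ref{L:reg}. By convexity and \eqref{spike}, for large $N$,
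\[
K_{f'}\le K_f+N^{-1}K_q\le K-\tfrac\eta2\rho\le\big(1-\tfrac\eta2(1-\theta)\big)K .
\]
Thus $f'$ is short.

\item {\bf Lower bound for the divergence.} By Dini's theorem there is $T$ such that
\[
\int_{B_T}\Phi(f,f_t)>K_f(t)-\frac\eps4\quad(t\in B_R),\qquad\int_{B_T}\frac{|\nabla f|^2}f>\Tr\G_f-\frac\eps4 .
\]
For large $N$ these inequalities still hold with $f'$ in the integrals, and the balls $B(z_j,1)$ are disjoint from each other and from $B_T$.

Let $x=z_j-y$ with $|y|\le1$, and let $t\in B_R$. By \eqref{sep}, $f'(x-t)\le2a_j(x-t)$. Since $\Phi(a,b)\ge a(\log(a/b)-1)_+$,
\[
\Phi\big(f'(x),f'(x-t)\big)\ge a_j(x)\big[NU(y+t)-NU(y)-2\big].
\]
So the balls $B(z_j,1)$ together contribute at least
\[
E\big[(U(Y+t)-U(Y)-2/N)\mathbf 1_{|Y|\le1}\big]
\]
to $K_{f'}(t)$. This tends to $U(t)$ uniformly on $B_R$. Hence $K_{f'}>K-\eps$ on $B_R$ for large $N$.

\item {\bf Lower bound for the trace.} On $B(z_j,1)$ the vector $\sigma=\nabla\log a_j$ is $O(N)$, and
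\[
\frac{|\nabla f'|^2}{f'}\ge2\sigma\cdot\nabla f'-|\sigma|^2f'=|\sigma|^2a_j+2\sigma\cdot\nabla b_j-|\sigma|^2b_j .
\]
By convexity, $\int|\nabla b_j|^2/b_j\le\Tr\G_f+N^{-1}\Tr\G_q\le C$. By \eqref{sep} and the Cauchy-Schwarz inequality, the last two terms have integral $O(N^2e^{-N/2})$ over the ball. This is negligible even after summing over $j$. The first terms add up to $N^{-1}\int_{B_1}|\nabla q|^2/q$. This tends to $\Delta U(0)$ by \eqref{spike}, because the part outside $B_1$ is exponentially small. Hence $\Tr\G_{f'}>\Tr A-\eps$ for large $N$. \qed
\end{enumerate}

\pf{Theorem \ref{T:flex}}
Lower semicontinuity shows that (b) implies (a). Assume (a).
\begin{enumerate}
\item {\bf Approximation by a short pdf.} Let $\omega^r$ be the pdf proportional to $(1+|x/r|^2)^{-n}$. Each of its derivatives is bounded by a constant times $\omega^r$. By \eqref{taylor} and scaling, $K_{\omega^r}\le K/2$ for some large $r$. Put
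\[
g_1=(1-\delta)\,g*\omega^\delta+\delta\,\omega^r .
\]
Then $g_1\to g$ in $L^1$ as $\delta\to0$, and $K_{g_1}\le(1-\delta/2)K$ by convexity. For fixed $\delta$, both $g_1$ and $\nabla^2\log g_1$ are bounded. Let $g_2$ be the pdf proportional to $g_1e^{-\tau|x|^2}$. By \eqref{taylor},
\[
K_{g_2}(t)\le K_{g_1}(t)+\big(C\|g_2-g_1\|_1+\tau\big)|t|^2 .
\]
So for small $\tau>0$ the pdf $f^{(0)}=g_2$ is short, and it can be made as close to $g$ as we wish.

\item {\bf Iteration.} Fix $\eps\in(0,1)$. Obtain $f^{(k)}$ from $f^{(k-1)}$ by Lemma \ref{L:step}, with $m=k$, $p=2-1/k$, a radius $R_k\ge k$ and a tolerance $\eps_k\le\eps2^{-k}$. By Dini's theorem there is $T_k$ such that $f=f^{(k)}$ satisfies
\begin{equation}\label{keep}
\int_{B_{T_k}}\Phi(f,f_t)>K(t)-2^{-k}\quad(t\in B_k),\qquad\int_{B_{T_k}}\frac{|\nabla f|^2}{f}>\Tr A-2^{-k}.
\end{equation}
These inequalities hold on a neighborhood of $f^{(k)}$ in $C^1(B_{T_k+k})$. Choose all later radii so large, and all later tolerances so small, that the limit stays in this neighborhood. Each stage is subject to finitely many such constraints.

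\item {\bf The limit.} The sequence converges uniformly, in every $C^m$ on compact sets, and in $L^1((1+|x|)^pdx)$ for every $p<2$. Its limit $f$ is at least $\prod_k(1-\eps_k)f^{(0)}>0$. So $f\in M$, it has all moments of order below two, and $\|f-f^{(0)}\|_1\le\eps$. Short pdfs have cFIM at most $A$, so Fatou's lemma gives $K_f\le K$ and $\G_f\preceq A$. By \eqref{keep}, $K_f\ge K$ and $\Tr\G_f\ge\Tr A$. Hence $K_f=K$ and $\G_f=A$. \qed
\end{enumerate}

\pf{Theorem \ref{T:var}}
We use Wiener's lemma for the Beurling algebra $\mathcal A=L^1((1+|x|)^2dx)$ \cite{RS}: if $f\in\mathcal A$ and $\hat f$ has no zero on a compact set, then some $k_0\in\mathcal A$ satisfies $\hat k_0\hat f=1$ on that set.
\begin{enumerate}
\item {\bf A band-limited comparison density.} We may assume that $m=0$. Fix a Schwartz pdf $\zeta$ with $\supp\hat\zeta\subset B_1$, and let $\psi=\gamma*(R^n\zeta(R\,\cdot))$. By convexity,
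\[
\KL(\psi\|\gamma)\le\frac1{2R^2}\int|y|^2\zeta(y)\,dy=:\frac{C_n}{R^2}.
\]
Since $\supp\hat\psi\subset B_R$, Wiener's lemma gives $\psi=f*k$ with $k=k_0*\psi\in\mathcal A$.

\item {\bf A Pythagorean identity.} By \eqref{conv} and Fubini's theorem, $\int\psi w=0$. By the definition of $w$, this gives
\[
0\le\KL(\psi\|f)=\KL(\psi\|\gamma)-\KL(f\|\gamma),
\]
an identity of the kind satisfied by information projections \cite{Cs}. The stated bound follows.

\item {\bf Limits.} Let finite-variance solutions $f^{(k)}$ converge in $L^1$ to $g$, where $\hat g$ has no zero. The characteristic functions converge uniformly, so for each $R$ they eventually have no zero in $B_R$. By Step 2 and Pinsker's inequality, $g$ is an $L^1$ limit of translates of $\gamma$. Their centers are bounded by tightness, so $g$ is itself such a translate. \qed
\end{enumerate}

\end{document}
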